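# Understanding the Limits of Multi-modal Contrastive Learning with Selective Captions

Claude

*Autonomous unpublished manuscript*

## Abstract

Xue et al. (2024) proved that multi-modal contrastive learning (MMCL) with linear encoders is robust to distribution shift when classes share features and captions mention them. With $2m$ classes, it suffices to mention each feature with probability $\pi$ of order $1/m$. Their captions omit features at random. We determine how far the guarantee extends to *selective* captions, which are truthful but choose their omissions by looking at the image. In the same data model, we find a sharp threshold at
$$1-\pi=\frac{1-\beta}{\beta\sqrt{2\log m\,\log\log m}},$$
where $\beta$ is the strength of the shared features. With fewer omissions, MMCL on whitened images has zero-shot accuracy tending to 100%. With more, no algorithm that trains linear encoders can guarantee this, whatever its loss and however much data it has. For any fixed $\pi<1$, the best worst-case accuracy is at most $50\%+o(1)$. Finally, we show that a nonlinear text encoder lowers the threshold to $\pi=1/2+O(1/m)$, and that no encoder lowers it further.

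## 1 Introduction

Zero-shot classifiers trained on image-caption pairs, such as CLIP (Radford et al., 2021), are unusually robust to distribution shift. One explanation, due to Xue et al. (2024), is *inter-class feature sharing*. A core feature and a spurious feature may always occur together in one class, yet vary independently in the backgrounds of other classes. If captions mention these background details, MMCL learns to separate the two features. The required mention rate tends to zero as the number of classes grows.

That analysis decides each mention by an independent coin flip. People do not write captions this way. Whether they mention an object depends on what else is in the picture (Misra et al., 2016; Kamath et al., 2026). It is therefore natural to ask how rich captions must be if we know only how often each feature is mentioned, and whether a better loss can make up for the bias.

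We answer both questions in the data model of Xue et al. Write
$$\varepsilon^\star=\frac{1-\beta}{\beta\sqrt{2\log m\,\log\log m}}.$$

| Omissions | Encoders | Mention rate needed | Source |
|---|---|---|---|
| random | linear | $O(1/m)$ | Xue et al. (2024) |
| selective | linear | $1-(1+o(1))\varepsilon^\star$ | Theorems 4.1 and 4.3 |
| selective | unrestricted | $1/2+O(1/m)$ | Theorem 5.1 |

The last two rows have matching upper and lower bounds, and the lower bounds hold for every training algorithm. In particular, replacing the linearized loss by the softmax CLIP loss cannot improve even the leading constant of $\varepsilon^\star$.

The main lower bound combines two facts. (1) By omitting each feature with probability $\varepsilon$, a captioner can make every caption satisfy $(2+o(1))\varepsilon^2\log(1/\varepsilon)$ fixed linear equations per feature. This number is optimal. The training data then say nothing about the text encoder in the corresponding directions. (2) Without those directions, the score of each class must leak into the scores of other classes. Each leak is small, but above the threshold the largest one overtakes the correct class.

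## 2 Related Works

**Robustness of MMCL.** The closest work is Xue et al. (2024), whose data model, prompts and loss we use. The closed form for the minimizer of that loss is from Nakada et al. (2023). Wang et al. (2024) showed that the linearized loss can rely on spurious features in a Gaussian model. These results concern a particular objective. Chen et al. (2024) and Mehta and Harchaoui (2025) give general sufficient conditions for zero-shot transfer. Mazzetto et al. (2022) prove lower bounds for zero-shot learning from a given class-attribute matrix. To our knowledge, the caption richness needed by the best training algorithm under image-dependent omissions has not been determined before.

**Incomplete captions.** Reporting bias is documented empirically by Misra et al. (2016) and Kamath et al. (2026). Cai et al. (2025) characterize what MMCL identifies when text omits or perturbs some of the semantic variables. In our main lower bound, every feature is mentioned almost always and nothing is perturbed. In the language of missing data (Rubin, 1976), we drop the assumption that features are missing completely at random.

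**Techniques.** Our upper bound uses the level-1 inequality (Talagrand, 1996; Chang, 2002). Our captioner selects Gaussian vectors by their correlation with a target, an idea familiar from sparse regression codes (Venkataramanan et al., 2014). It then removes the remaining error with a reserved set of coordinates, as in absorption arguments. The analysis of arbitrary classifiers uses exponential tilting and a theorem of Kane (2014).

## 3 A Framework for Selective Captions

Throughout, $\alpha>0$ and $\beta\in(0,1)$ are fixed, $m\to\infty$, and logarithms are natural. We write $e_k$ for the $k$-th standard basis vector.

### 3.1 Modeling Multimodal Data

**Definition 3.1** (Data Model 2 of Xue et al.). A class $(k,c)$ is drawn uniformly from $[m]\times\{\pm1\}$. The feature vector $z\in\mathbb R^{2m}$ has core feature $z_k=c$. For $j\in[m]\setminus\{k\}$, the features $z_j=\pm\beta$ and $z_{j+m}=\pm\alpha\beta$ have independent uniform signs. In the *training distribution*, the spurious feature is $z_{k+m}=c\alpha$. In the *true distribution*, $z_{k+m}=\pm\alpha$ has an independent uniform sign.

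**Definition 3.2** (Captioner). A *captioner* is a randomized map from $z$ to a mask $\psi\in\{0,1\}^{2m}$. It is *$\pi$-rich* if $\Pr(\psi_j=1)\ge\pi$ for every $j$ under the training distribution.

**Inputs.** An image and its caption are
$$x_I=D_Iz,\qquad x_T=D_T(\psi\odot z),$$
where the unknown dictionaries $D_I,D_T$ have orthonormal columns. As in the analysis of this model by Xue et al., there is no input noise. A caption therefore reports the exact value of every feature it mentions.

### 3.2 Learners and Robustness Evaluation

A *learner* is any randomized algorithm that maps i.i.d. training pairs to encoders $g_I,g_T$. It is *linear* if it outputs $g_I(x)=W_Ix$ and $g_T(x)=W_Tx$. The training procedure and the embedding dimension are unrestricted.

At test time, class $(k,c)$ has prompt $p_{k,c}=cD_Te_k$ and score $\langle g_I(x_I),g_T(p_{k,c})\rangle$. We write $\mathrm{Acc}$ for the probability that the correct class has the strictly largest score. The probability is over training and a test image from the true distribution.

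### 3.3 Multi-modal Contrastive Learning

Let $\widehat S$ be the centered sample cross-covariance of images and captions. The linearized MMCL loss equals
$$-\langle\widehat S,W_I^\top W_T\rangle+\tfrac\rho2\|W_I^\top W_T\|_F^2 .$$
With embedding dimension at least $2m$, its minimizers satisfy $W_I^\top W_T=\widehat S/\rho$. *Whitened MMCL* applies the same loss after whitening the images by their sample second-moment matrix $\widehat\Sigma_I$. In the original coordinates, it gives $W_I^\top W_T=\widehat\Sigma_I^{+}\widehat S/\rho$.

Xue et al. (2024, Theorem 5.4) take $\psi_k=1$ and draw the other entries of $\psi$ independently from $\mathrm{Bernoulli}(\pi)$. They show that MMCL has 100% accuracy in the population limit when
$$\pi>\frac{(1+\beta)\alpha^2-1+\beta}{(1-\beta)\beta^2(m-1)} .$$

## 4 A Sharp Threshold for Linear Encoders

For an omission rate $\varepsilon$, define
$$\delta=\delta(\varepsilon)=2\varepsilon^2\log(1/\varepsilon).$$
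If $\varepsilon=(\kappa+o(1))\varepsilon^\star$ for a fixed $\kappa>0$, then $\log(1/\varepsilon)=(\frac12+o(1))\log\log m$, and so
$$\beta\sqrt{2\delta\log m}\;\longrightarrow\;\kappa(1-\beta).\tag{1}$$

### 4.1 Robustness via Rare Omissions

Suppose that a tree goes unmentioned whenever certain other objects are present. The word "tree" then carries information about those objects, and MMCL gives them some weight in the tree classifier. We show that this unwanted weight vector has norm at most about $\sqrt\delta$. Its largest effect over all classes is at most about $\beta\sqrt{2\delta\log m}$, while the correct class has margin $1-\beta$. Equation (1) compares these two quantities and leads to the following theorem, proved in Appendix B.

**Theorem 4.1.** Fix $\kappa\in(0,1)$, let $\pi\ge1-\kappa\varepsilon^\star$, and train on $n\ge m\log^3m$ pairs. Whitened MMCL has $\mathrm{Acc}=1-o(1)$, uniformly over dictionaries and $\pi$-rich captioners. The same holds without whitening if $\kappa<1/\max(1,\alpha^2)$.

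### 4.2 Failure via Hidden Linear Constraints

One might hope to remove the unwanted weights with a better loss. The next lemma shows how a captioner can prevent this. It pushes a random sign vector exactly into a fixed subspace, using only erasures.

**Lemma 4.2** (Erasing into a subspace). Fix an integer $q\ge0$ and let $\varepsilon\to0$. There are a length $b\le\varepsilon^{-3}$ and an orthogonal projection $\Pi$ on $\mathbb R^b$ with the following properties.

1. We have $\Pi_{jj}=(1+o(1))\delta$ for all but $o(b)$ indices $j$. All remaining entries of $\Pi$, on or off the diagonal, are $o(\delta)$. These estimates are uniform over the entries.
2. Let $\sigma$ be uniform on $\{\pm1\}^b$. Let $v$ be either $\sigma$, or $\sigma$ with one specified entry multiplied by $q$. There is a random mask $\psi$, depending on $\sigma$, such that
$$\Pi(\psi\odot v)=0\ \text{ always},\qquad \Pr(\psi_j=0)\le\varepsilon\ \text{ for every }j.$$
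The law of the mask is the same given $\sigma$ and given $-\sigma$.

The rank of $\Pi$ is $(1+o(1))\delta b$. Appendix C proves the lemma and shows that this rank is the largest possible.

We apply the lemma to disjoint blocks of core features. All captions then lie in a subspace, but the prompts do not. Reflecting the text dictionary across this subspace changes the prompts and leaves the training data untouched. Appendix D shows that no pair of linear encoders can cope with most such reflections.

**Theorem 4.3.** Fix $\kappa>1$ and let $\pi=1-\kappa\varepsilon^\star$. There is a $\pi$-rich captioner with the following property. For every linear learner, every sample size and every $D_I$, some text dictionary $D_T$ gives
$$\mathrm{Acc}\le\frac12+\frac{1}{2+2(1-\beta)^2(\kappa^2-1)}+o(1).$$
The $o(1)$ term depends only on $m,\beta,\kappa$. The bound holds even if the learner is given $D_I$, the captioner, and the exact joint law of training images, captions and labels.

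If $1/\beta$ is an integer, the captioner is also $\pi$-rich conditionally on each class.

The last statement covers the example $\beta=1/3$ of Xue et al. In that case the captions name the class with probability $1-o(1)$. When $1/\beta$ is not an integer, our captioner omits the class feature $z_k$.

The bound is strictly below 100% for every $\kappa>1$, so the constant in Theorem 4.1 is optimal. Letting $\kappa\to\infty$ after $m\to\infty$ gives the following.

**Corollary 4.4.** For every fixed $\pi<1$, every linear learner has worst-case accuracy at most $50\%+o(1)$ over dictionaries and $\pi$-rich captioners.

Perfect linear encoders always exist, namely $W_I=D_I^\top$ and $W_T=D_T^\top$. The theorem says that they cannot be learned. Moreover, if a learner commutes with orthogonal transformations of the text space, its accuracy does not depend on $D_T$, so the bound holds for *every* text dictionary. This includes gradient descent from an isotropic initialization on any loss of the similarity scores.

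**In-distribution accuracy.** The failure just above the threshold is specific to distribution shift. For $1<\kappa<\sqrt2$, a single pair of linear encoders has in-distribution accuracy $1-o(1)$ for all the dictionaries used in the proof (Appendix E). We make no such claim for larger $\kappa$.

## 5 Understanding the Benefit of a Nonlinear Text Encoder

A nonlinear text encoder can treat each prompt separately. Given the prompt "tree", it can fit a classifier using only the pairs whose captions mention a tree. Every such mention is a correct linear equation, however the mentions were selected. It remains to ask when these equations determine the classifier. The proof of the following theorem is in Appendix F.

**Theorem 5.1.** Let $m\ge3$ and $\pi_0=\frac12+\frac1{2m}$.

1. If $\pi>\pi_0$ and $n\ge4m/(\pi-\pi_0)$, a polynomial-time learner with a linear image encoder and a nonlinear text encoder has $\mathrm{Acc}\ge1-me^{-m/2}$ for all dictionaries and $\pi$-rich captioners.
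2. If $\pi\le\frac12-\frac1m$, every learner has worst-case accuracy at most 50%, at every sample size.
3. If $\alpha=1$ and $\pi\le\pi_0$, every learner has worst-case accuracy at most 75%, even if captions always name the class.

Thus $\pi_0$ is the exact threshold when $\alpha=1$. Under selective captions, the restriction to linear encoders moves the threshold from about $1/2$ to about $1$.

## 6 Conclusion

Inter-class feature sharing works with sparse captions when their omissions are random. When omissions can depend on the image, linear encoders need almost complete captions, and whitened MMCL already tolerates the largest possible omission rate. A nonlinear text encoder needs each feature to be mentioned about half of the time.

The results of Section 4 are asymptotic, with slowly decaying error terms, and our captioners are worst-case constructions. Theorem 4.3 concerns the inner-product scores of Xue et al. Normalizing the prompt embeddings makes the text encoder nonlinear, so only the lower bounds of Theorem 5.1 apply in that case. We have located the threshold for linear encoders, but have not determined the exact optimal accuracy above it.

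## A Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\varphi$ for the standard normal density, and $\bar\Phi$ for its upper tail. Besides the Hoeffding, Bernstein and Chernoff inequalities, we use two standard facts.

- The sample second-moment matrix of $n\ge d$ i.i.d. $O(1)$-sub-Gaussian vectors in $\mathbb R^d$ is within $O(\sqrt{d/n})$ of its mean in operator norm, with probability at least $1-2e^{-d}$ (Vershynin, 2018, Chapter 4).
- For a unit vector $a$ and uniform signs $\sigma$, the Berry–Esseen theorem gives $\sup_x|\Pr(\langle a,\sigma\rangle\ge x)-\bar\Phi(x)|\le C\|a\|_\infty$.

**Lemma A.1** (Level-1 inequality). Let $\sigma$ be a uniform sign vector, and let $E$ be any event of probability $p\le\varepsilon\le e^{-1/2}$. Then $\|\mathbb E[\mathbf 1_E\,\sigma]\|^2\le\delta(\varepsilon)$.

*Proof.* Assume $p>0$ and let $\mu=\mathbb E[\sigma\mid E]$. By Jensen's inequality,
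$$e^{\|\mu\|^2}\le\mathbb E[e^{\langle\mu,\sigma\rangle}\mid E]\le e^{\|\mu\|^2/2}/p .$$
Hence $p^2\|\mu\|^2\le\delta(p)\le\delta(\varepsilon)$. ∎

**Theorem A.2** (Kane, 2014). Let $\mathcal A\subseteq\{\pm1\}^J$ be an intersection of $h\ge2$ halfspaces. Let $\chi$ be uniform, and let $\chi^{(i)}$ be $\chi$ with coordinate $i$ flipped. Then, for an absolute constant $C$,
$$\sum_{i=1}^J\Pr\big(\mathbf 1_{\mathcal A}(\chi)\ne\mathbf 1_{\mathcal A}(\chi^{(i)})\big)\le C\sqrt{J\log h}.$$

**Corollary A.3.** Let $f_1,\dots,f_J$ be affine functions on $\{\pm1\}^J$. Suppose the coefficient of $\chi_i$ in $f_i$ has absolute value at least $t>0$ for each $i$. Then
$$\Pr\big(\max_i|f_i(\chi)|<t\big)\le C\sqrt{\log(2J)/J}.$$

*Proof.* The event is an intersection $\mathcal A$ of $2J$ halfspaces. Flipping $\chi_i$ changes $f_i$ by at least $2t$, so $\mathcal A$ contains no two adjacent points. The sum in Theorem A.2 therefore equals $2J\Pr(\mathcal A)$. ∎

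## B Analysis for MMCL

*Proof of Theorem 4.1.* Put $\varepsilon=\kappa\varepsilon^\star$. Let $y$ be $z$ with its last $m$ coordinates divided by $\alpha$. Let $\widehat\Sigma$ be the sample second-moment matrix of $y$, and let $\widehat s_j$ be the sample covariance of $y$ with $\psi_jy_j$. When $\widehat\Sigma$ is invertible, whitened MMCL gives class $(j,c)$ the score $c\langle w_j,y\rangle/\rho$, where $w_j=\widehat\Sigma^{-1}\widehat s_j$.

**Population moments.** Under the training distribution, $\|\mathbb E yy^\top-\beta^2I\|=O(1/m)$. Define $\sigma=y/\beta$ outside the class coordinates $k,k+m$, and give these two coordinates fresh uniform signs. Then $\sigma$ is uniform on $\{\pm1\}^{2m}$, and $\Pr(y_l\ne\beta\sigma_l)=1/m$ for each $l$. Hence
$$\mathbb E[\psi_jy_jy_l]=\beta^2\,\mathbb E[\psi_j\sigma_j\sigma_l]+O(1/m).$$
Let $\varepsilon_j=\Pr(\psi_j=0)\le\varepsilon$. The expectation on the right is $1-\varepsilon_j$ for $l=j$, and it is $-\mathbb E[(1-\psi_j)\sigma_j\sigma_l]$ for $l\ne j$. The vector $(\sigma_j\sigma_l)_{l\ne j}$ is uniform, so by Lemma A.1 the squares of the latter expectations sum to at most $\delta$.

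**Sampling error.** The vector $y$ is centered and $O(1)$-sub-Gaussian, with entries bounded by 1. With probability $1-o(1)$, we have $\|\widehat\Sigma-\mathbb Eyy^\top\|=O(\sqrt{m/n})$, and all entries of all $\widehat s_j$ are within $O(\sqrt{\log m/n})$ of their population values. Since $n\ge m\log^3m$,
$$w_j=(1-\varepsilon_j)e_j+r_j,\qquad\max_{j\le m}\|r_j\|\le\sqrt\delta+O(1/\log m).\tag{2}$$

**Zero-shot classification.** Take a test image of class $(k,c)$. Coordinates $k$ and $k+m$ contribute $o(1)$ to $\langle r_j,y\rangle$. The others contribute a sum of independent signs with variance at most $\beta^2\|r_j\|^2$. Apply Hoeffding's inequality at $\sqrt{2\log(m\log m)}$ standard deviations, together with a union bound. By (1) and (2), with probability $1-o(1)$,
$$\max_{j\le m}|\langle r_j,y\rangle|\le\kappa(1-\beta)+o(1).$$
For the single index $k$, Chebyshev's inequality gives $\langle r_k,y\rangle=o(1)$ with probability $1-o(1)$. Thus $c\langle w_k,y\rangle=1-o(1)$, while for all $j\ne k$,
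$$|\langle w_j,y\rangle|\le\beta+\kappa(1-\beta)+o(1).$$
As $\kappa<1$, the correct class wins.

Without whitening, the weights are $\beta^{-2}\operatorname{diag}(I_m,\alpha^2I_m)\widehat s_j$, up to a common positive factor. This multiplies the bound on $\|r_j\|$ by at most $\max(1,\alpha^2)$, and the same argument applies. ∎

## C Construction of the Captioner

We prove Lemma 4.2. The equations will be the rows of an $s\times b$ matrix $N$. A first round of erasures makes them hold approximately, and a much smaller second round makes them exact.

### C.1 The subspace

Let $L=\log(1/\varepsilon)$, $s=\lceil L^4\rceil$ and $\tau=C_0L^{-3/2}$, where $C_0$ is a large absolute constant. Define $r$ by
$$\bar\Phi(r)=(1-L^{-1/4})\varepsilon .$$
Mills' ratio gives $r^2=(2+o(1))L$ and $\varphi(r)^2=(1+o(1))\delta$. Set
$$B=\big\lceil(1+\tau)^2s/\varphi(r)^2\big\rceil,\qquad H=\lceil\log_2B\rceil,\qquad K=\lceil\varepsilon^{-7/4}\rceil .$$
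Then $s/B=(1+o(1))\delta$ and $B=\Theta(L^3\varepsilon^{-2})$.

Form a matrix $G$ with columns $g_j\in\mathbb R^s$ of two kinds.

- The *main* columns $g_1,\dots,g_B$ are independent $\mathcal N(0,I_s)$ vectors.
- For each $i\in[s]$ and $0\le h\le H$, there is a group of $K$ *spare* columns equal to $2^{-h}e_i$.

There are $s(H+1)K=o(B)$ spare columns, so the total is $b=(1+o(1))B\le\varepsilon^{-3}$. With probability $1-o(1)$,
$$\|GG^\top/B-I\|\le\tau,\qquad\big|\|g_j\|^2-s\big|\le\tau s\ \ (j\le B),\qquad|\langle g_j,g_l\rangle|\le\tau s\ \ (j\ne l).\tag{3}$$
Indeed, the first quantity is $O(\sqrt{s/B}+K/B)$. For main columns, each of the other inequalities fails with probability at most $2e^{-\Omega(\tau^2s)}$. Since $\tau^2s\ge C_0^2L$, a union bound applies. Inner products involving a spare column are then at most $2\sqrt s\le\tau s$.

Obtain $N$ by rounding each entry of $G$ to the nearest multiple of $2^{-H}$. Each entry moves by at most $1/B$, so (3) gives $\|NN^\top/B-I\|=o(1)$. The projection $\Pi=N^\top(NN^\top)^{-1}N$ therefore satisfies
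$$\Pi_{jl}=\big(\langle g_j,g_l\rangle+o(s)\big)/B$$
uniformly in $j,l$. This proves property 1 for every $G$ satisfying (3).

### C.2 The mask

Let $k$ be the specified index, if there is one. To *abort* means to output $\psi=0$.

**Round 1.** Compute $U=\sum_{j\le b}\sigma_jg_j$. Abort if $\big|\|U\|/\sqrt{sB}-1\big|>\tau$. Otherwise put
$$\theta=U/\|U\|,\qquad\lambda=\frac{\|U\|}{B\varphi(r)}\le1 .$$
Draw an independent $\xi\sim\mathcal N(0,I_s/B)$ and set
$$\bar g=\frac1B\sum_{j\le B}\sigma_jg_j,\qquad a_j=\sigma_jg_j-\bar g+\xi\quad(j\le B).$$
Erase each main coordinate $j$ with $\langle\theta,a_j\rangle\ge r$, independently with probability $\lambda$. Let $\omega_j$ indicate these erasures, with $\omega_j=0$ for spare coordinates.

**Round 2.** Let $N_j$ be the $j$-th column of $N$, and compute the residual
$$Y=\sum_{j\le b}(1-\omega_j)v_jN_j .$$
It lies in $2^{-H}\mathbb Z^s$ because $v$ is an integer vector. Abort if $\|Y\|_\infty>K/4$. Also abort if, in some spare group, one of the two signs occurs fewer than $K/4$ times among the $\sigma_j$ with $j\neq k$. Otherwise write
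$$|Y_i|=\sum_{h=0}^Hd_{ih}2^{-h},\qquad d_{i0}=\lfloor|Y_i|\rfloor,\qquad d_{ih}\in\{0,1\}\ \ (h\ge1).$$
In group $(i,h)$, erase $d_{ih}$ coordinates, chosen uniformly among those $j\ne k$ for which $\sigma_j$ has the sign of $Y_i$.

These erasures subtract exactly $Y$. Hence $N(\psi\odot v)=0$ in every case, including an abort. Replacing $(\sigma,\xi)$ by $(-\sigma,-\xi)$ does not change the law of the mask. It remains to choose $G$ so that each coordinate is erased with probability at most $\varepsilon$.

### C.3 The residual is small

In this subsection, probabilities include the randomness of $G$.

The main columns contribute a $\mathcal N(0,BI_s)$ vector to $U$. The spare columns contribute, in each coordinate, a sum of independent signs with variance at most $2K$. Gaussian concentration and Hoeffding's inequality bound the probability of aborting in Round 1 by
$$2e^{-\Omega(\tau^2s)}+2s\,e^{-\tau^2B/(16K)}\le\varepsilon^3 .$$

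The vectors $\sigma_jg_j$, $j\le B$, are i.i.d. standard Gaussians independent of $\sigma$. Their deviations from their mean $\bar g$ are independent of $\bar g$, and $\xi$ is an independent copy of $\bar g$. Therefore the $a_j$ are i.i.d. standard Gaussians *independent of $U$*.

Condition on a value of $U$ for which Round 1 does not abort. The vectors $\omega_ja_j$ are i.i.d., with
$$\mathbb E[\omega_ja_j]=\lambda\varphi(r)\theta=U/B,\qquad\mathbb E\|\omega_ja_j\|^2\le s\bar\Phi(r)+r\varphi(r)\le2s\varepsilon .$$
Define $Y^0=\sum_{j\le b}(1-\omega_j)\sigma_jg_j$, and set $Y^0=Y=0$ if Round 1 aborts. When it does not abort,
$$Y^0=\Big(U-\sum_{j\le B}\omega_ja_j\Big)-\Big(\sum_{j\le B}\omega_j\Big)(\bar g-\xi).$$
The first term has second moment at most $2s\varepsilon B$. The count $\sum_j\omega_j$ is stochastically dominated by $\mathrm{Bin}(B,\varepsilon)$, so Cauchy–Schwarz bounds the second moment of the second term by $O((\varepsilon B)^2s/B)$. Thus
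$$\mathbb E\|Y^0\|^2=O(s\varepsilon B)=O(L^7/\varepsilon).$$

Under (3), rounding and the specified entry give $\|Y-Y^0\|_\infty=O(\sqrt s)$. Neither Round 1 nor $Y^0$ depends on $k$. By Markov's inequality, we can therefore **fix** a matrix $G$ that satisfies (3) and, for every choice of $k$,
$$\Pr(\text{Round 1 aborts})\le\varepsilon^2,\qquad\mathbb E\|Y\|_\infty^2\le L^8/\varepsilon .\tag{4}$$

### C.4 Each coordinate is rarely erased

From now on, $G$ is fixed. By (4), Round 2 aborts with probability at most
$$\frac{16L^8}{\varepsilon K^2}+2s(H+1)e^{-\Omega(K)}\le\varepsilon^2 .$$
Apart from aborts, a spare coordinate is erased with probability at most
$$\frac4K\,\mathbb E\big(1+\|Y\|_\infty\big)=O(L^4\varepsilon^{5/4})=o(\varepsilon).$$

Now take a main coordinate $j$. Both $\mathbb E\|\bar g\|^2$ and $\mathbb E\|\xi\|^2$ are $O(s/B)$. Hence $\|\bar g\|+\|\xi\|\le\tau$ except with probability $O(L^4\varepsilon^2)$. Outside this exception, $\omega_j=1$ implies
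$$\langle U,\sigma_jg_j\rangle\ge(r-\tau)(1-\tau)\sqrt{sB}.\tag{5}$$
The left side equals $\|g_j\|^2+X_j$, where $X_j=\sum_{l\ne j}\sigma_j\sigma_l\langle g_l,g_j\rangle$. By (3), $X_j$ is a sum of independent signs with coefficients at most $\tau s$ in absolute value, and its variance is
$$g_j^\top GG^\top g_j-\|g_j\|^4=(1+O(\tau))sB .$$
By Berry–Esseen and Mills' ratio, (5) has probability at most
$$\bar\Phi\big(r(1-O(\tau))\big)+O\big(\tau\sqrt{s/B}\big)=\big(1+O(\tau r^2)\big)\bar\Phi(r)+O(\varepsilon/L).$$
Including aborts and the exceptional event, coordinate $j$ is erased with probability at most
$$\big(1-L^{-1/4}+O(L^{-1/2})\big)\varepsilon\le\varepsilon .$$
This completes the proof of Lemma 4.2. ∎

**Optimality of the rank.** Suppose an orthogonal projection $\Pi$ satisfies property 2 with $v=\sigma$. Split $\mathbb E[(\psi\odot\sigma)\sigma^\top]$ into its diagonal part $\Delta$ and its off-diagonal part $F$. Then $\Pi\Delta=-\Pi F$ and $\Delta_{jj}\ge1-\varepsilon$. Lemma A.1, applied to each row, gives $\|F\|_F^2\le\delta b$. Hence $(1-\varepsilon)^2\operatorname{rank}\Pi\le\|\Pi\Delta\|_F^2\le\delta b$.

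## D Analysis for Arbitrary Linear Learners

### D.1 The hard instance

Apply Lemma 4.2 with $\varepsilon=\kappa\varepsilon^\star-1/m$. Take $q=1/\beta$ if this is an integer, and $q=0$ otherwise. Then $b\le\log^2m$ for large $m$.

Divide the first $b\lfloor m/b\rfloor$ core coordinates into blocks of length $b$. In each block, apply the mask of the lemma to the signs of $z$. The specified index is the class index $k$, if it lies in the block. If $q=0$, also omit $z_k$. Mention all remaining features.

The caption now lies in $\ker\Pi$ on every block, and each feature is omitted with probability at most $\varepsilon+1/m$. If $q=1/\beta$, the bound $\varepsilon$ holds conditionally on $k$. By the sign symmetry of the mask, it also holds conditionally on $(k,c)$.

Fix any text dictionary $D_0$, and draw an independent uniform sign $\zeta_h$ for each block $h$. Let $O_\zeta$ act as $(I-\Pi)+\zeta_h\Pi$ on block $h$, and as the identity outside the blocks. This matrix is symmetric and orthogonal, and it fixes every caption. With
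$$D_T=D_0O_\zeta,$$
everything given to the learner is independent of $\zeta$. It suffices to fix the learner's output and bound the accuracy on average over $\zeta$.

The score of class $(j,c)$ is $c(Mz)_j$, where $M$ consists of the first $m$ rows of $O_\zeta D_0^\top W_T^\top W_ID_I$. The $b\times b$ diagonal block of $M$ at block $h$ is $A_h^{\zeta_h}$, where $A_h$ does not depend on $\zeta$ and we write
$$A^{\pm}=(I-\Pi)A\pm\Pi A .$$

### D.2 Two lemmas about one block

Fix $\eta\in(0,1/4)$. Put
$$R^2=2(1-2\eta)\log m,\qquad\mathcal K=\{\mu\in\mathbb R^b:\|\mu\|_\infty\le\eta,\ \|\mu\|\le R\}.$$
Define a norm on $b\times b$ matrices by
$$\|A\|_{\mathcal K}=\max_j\Big(|A_{jj}|+\max_{\mu\in\mathcal K}\sum_{l\ne j}A_{jl}\mu_l\Big).$$
The first lemma shows that a random background produces a score of this size with probability well above $1/m$.

**Lemma D.1.** For all large $m$ and every $A$, a uniform sign vector $\sigma$ satisfies
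$$\Pr\big(\|A\sigma\|_\infty\ge\|A\|_{\mathcal K}\big)\ge m^{-1+\eta}.$$

*Proof.* Let $j$ and $\mu$ attain the maxima. Let $Q$ be the law of independent signs $(\sigma_l)_{l\ne j}$ with means $\mu_l$, and put
$$X=\sum_{l\ne j}A_{jl}(\sigma_l-\mu_l).$$
Under $Q$, the variable $\sigma_l$ has kurtosis $(1+3\mu_l^2)/(1-\mu_l^2)\le3$. Thus $X$ is centered and $\mathbb E_QX^4\le3(\mathbb E_QX^2)^2$. Unless $X\equiv0$, the Cauchy–Schwarz and Hölder inequalities give
$$Q(X\ge0)\ge\frac{(\mathbb E_Q|X|)^2}{4\,\mathbb E_QX^2}\ge\frac{(\mathbb E_QX^2)^2}{4\,\mathbb E_QX^4}\ge\frac1{12}.$$
The bound $1/12$ is trivial if $X\equiv0$.

The log-likelihood ratio of $Q$ to the uniform law is $\sum_{l\ne j}\log(1+\mu_l\sigma_l)$. Under $Q$, its variance is $O(\log m)$ and its mean is at most
$$\sum_l\tfrac12\mu_l^2(1+\mu_l^2)\le(1+\eta^2)(1-2\eta)\log m\le(1-\tfrac74\eta)\log m .$$
By Chebyshev's inequality, it is at most $(1-\frac32\eta)\log m$ with $Q$-probability $1-o(1)$. Changing measure gives $\Pr(X\ge0)\ge\frac1{24}m^{-1+3\eta/2}$.

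Independently, $A_{jj}\sigma_j=|A_{jj}|$ with probability at least $1/2$. The two events together imply $(A\sigma)_j\ge\|A\|_{\mathcal K}$. ∎

The second lemma shows that if this norm is small for both reflections, then not all classes can receive a strong signal from their own core feature. Define
$$\gamma_\eta=\frac1{1+(1-\beta)^2\big((1-2\eta)\kappa^2-1\big)} .$$

**Lemma D.2.** Suppose $t>0$ and $\|A^+\|_{\mathcal K},\|A^-\|_{\mathcal K}\le t$. Then each of $A^+$ and $A^-$ has at most $(\gamma_\eta+o(1))b$ diagonal entries that are at least $\beta t$. The $o(1)$ term is uniform in $A$ and $t$.

*Proof.* Let $\bar A=(A^++A^-)/2=(I-\Pi)A$. Then $\|\bar A\|_{\mathcal K}\le t$ and $\Pi\bar A=0$.

The set $\mathcal K$ contains the Euclidean ball of radius $\eta$, so every row of $A=A^+$ has norm at most $t/\eta$. By Cauchy–Schwarz,
$$\sum_k|(\Pi A)_{kk}|\le\|\Pi\|_F\|A\|_F\le\sqrt{2\delta}\,bt/\eta .$$
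Hence all but $o(b)$ indices $k$ satisfy both $|(\Pi A)_{kk}|\le\delta^{1/4}t$ and $\Pi_{kk}=(1+o(1))\delta$.

Fix one of the two signs. Among the indices just described, let $T$ be the set with $A^\pm_{kk}\ge\beta t$, and write $|T|=\gamma b$. For $k\in T$, we have $\bar A_{kk}\ge(\beta-o(1))t$. Summing the identities $(\Pi\bar A)_{kk}=0$ over $T$ gives
$$(\beta-o(1))\,t\delta\gamma b\le\sum_{k\in T}\Pi_{kk}\bar A_{kk}=-\sum_j\sum_{k\in T\setminus\{j\}}\bar A_{jk}\Pi_{jk}.\tag{6}$$

Let $u_j\in\mathbb R^b$ have entries $-\Pi_{jk}$ for $k\in T\setminus\{j\}$, and zero elsewhere. If $u_j\neq0$, dividing it by $\|u_j\|/R+\|u_j\|_\infty/\eta$ puts it in $\mathcal K$. Lemma 4.2 gives $\|u_j\|_\infty=o(\delta)$. By the definition of the norm, the right side of (6) is therefore at most
$$\frac1R\sum_j(t-|\bar A_{jj}|)\|u_j\|+o(t\delta b).$$
We also have
$$\sum_j(t-|\bar A_{jj}|)^2\le t^2b\big((1-\beta)^2\gamma+1-\gamma+o(1)\big),$$
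and, since $\Pi$ is an orthogonal projection,
$$\sum_j\|u_j\|^2\le\sum_{k\in T}\Pi_{kk}\le(1+o(1))\delta\gamma b .$$
Apply Cauchy–Schwarz and divide (6) by $t\delta b$. This yields
$$\beta\gamma\le\frac{\sqrt{\gamma\big((1-\beta)^2\gamma+1-\gamma\big)}}{R\sqrt\delta}+o(1).$$
By (1), $\beta^2R^2\delta\to(1-2\eta)\kappa^2(1-\beta)^2$. Along any sequence of matrices, every positive limit point of $\gamma$ thus satisfies
$$(1-2\eta)\kappa^2(1-\beta)^2\gamma\le(1-\beta)^2\gamma+1-\gamma .$$
This rearranges to $\gamma\le\gamma_\eta$. ∎

### D.3 Proof of Theorem 4.3

Order the blocks by $\max(\|A_h^+\|_{\mathcal K},\|A_h^-\|_{\mathcal K})$. Call the $\lceil m^{1-\eta/2}\rceil$ blocks with the largest values *large*, and the others *small*. Let $t$ be the least value among the large blocks. None of these choices depends on $\zeta$. Since $b\le\log^2m$, all but $o(m)$ class indices lie in small blocks.

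**Pairing test images.** Fix a class index $k$ in a small block. A test feature vector has the form $z^\circ+ce_k$ with $z_k^\circ=0$. Under the true distribution, $c$ is independent of $z^\circ$. Let $E_k$ be the event that both $z^\circ+e_k$ and $z^\circ-e_k$ are classified correctly. The accuracy conditional on $k$ is at most $\frac12+\frac12\Pr(E_k)$.

On $E_k$, for both values of $c$,
$$c\,\big(M(z^\circ+ce_k)\big)_k=\|M(z^\circ+ce_k)\|_\infty>0 .$$
Averaging the two equations and using the triangle inequality gives
$$M_{kk}>0\qquad\text{and}\qquad M_{kk}\ge\|Mz^\circ\|_\infty .\tag{7}$$
If $t=0$, then $M_{kk}=0$ in every small block, so $E_k$ is empty and the theorem follows. Assume $t>0$.

**Some background score is large.** On each large block $h$, write the entries of $z^\circ$ as $\beta\chi_h\sigma^h$. Here $\chi_h$ is a uniform sign, $\sigma^h$ is a uniform sign vector, and all of these are independent. Call a large block *active* if $\|A_h^{\zeta_h}\sigma^h\|_\infty\ge t$.

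At least one value of $\zeta_h$ gives $\|A_h^{\zeta_h}\|_{\mathcal K}\ge t$. By Lemma D.1, the large blocks are independently active, each with probability at least $\frac12m^{-1+\eta}$. With probability $1-o(1)$, the number $J$ of active blocks is at least $m^{\eta/2}/4$.

For each active block $h$, choose a row $j_h$ at which $\|A_h^{\zeta_h}\sigma^h\|_\infty$ is attained. Condition on everything except the signs $\chi_h$ of the active blocks. Then $(Mz^\circ)_{j_h}$ is an affine function of these $J$ signs, and its coefficient on $\chi_h$ has absolute value at least $\beta t$. Corollary A.3 applies whatever the other coefficients are. Uniformly in $k$, we obtain
$$\Pr\big(\|Mz^\circ\|_\infty<\beta t\big)=o(1).\tag{8}$$

**Counting classes.** By (7) and (8),
$$\Pr(E_k)\le\Pr(M_{kk}\ge\beta t)+o(1).$$
Lemma D.2 applies to every small block. Averaging over $k$ gives
$$\mathbb E_\zeta\,\mathrm{Acc}\le\tfrac12+\tfrac12\gamma_\eta+o(1),$$
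uniformly over the learner's output. Some $\zeta$ does no better than this average. The instance does not depend on $\eta$, so we may let $\eta\to0$ after $m\to\infty$. This proves the theorem. ∎

## E Analysis for In-distribution Accuracy

Let $1<\kappa<\sqrt2$. Let $\widetilde\Pi$ be the $m\times m$ matrix equal to $\Pi$ on each block and zero elsewhere. Put $\bar z_j=(z_j+z_{j+m}/\alpha)/2$ for $j\le m$. Take $W_T=D_0^\top$, and choose $W_I$ so that
$$W_ID_Iz=\big((I-\widetilde\Pi)\bar z,\ 0\big).$$
Every $O_\zeta$ fixes this vector, so the scores do not depend on $\zeta$.

Under the training distribution, $\bar z_k=c$ and $|\bar z_j|\le\beta$ for $j\ne k$. Each $(\widetilde\Pi\bar z)_j$ is $O(\delta)$ plus a sum of independent signs with variance at most $(1+o(1))\beta^2\delta/2$. As in Appendix B, with probability $1-o(1)$ the correct score is $1-o(1)$ and every other score is at most
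$$\beta+\kappa(1-\beta)/\sqrt2+o(1).$$
Since $\kappa<\sqrt2$, the in-distribution accuracy is $1-o(1)$. ∎

## F Analysis for Nonlinear Encoders

*Proof of Theorem 5.1, part 1.* Let $g_I(x)=x$. Define $g_T(p)$ as the minimum-norm least-squares solution $w$ of the system
$$\langle w,x_{I,i}\rangle=\langle p,x_{T,i}\rangle\qquad\text{for all }i\text{ with }\langle p,x_{T,i}\rangle\ne0 .$$
For $p=p_{k,c}$, this system has one equation $\langle w,D_Iz\rangle=cz_k$ for each training example with $\psi_k=1$. If the feature vectors of these examples span $\mathbb R^{2m}$, then $g_T(p_{k,c})=cD_Ie_k$. When this holds for all $k$, every test image is classified correctly.

Fix a nonzero $a\in\mathbb R^{2m}$. Given the class index, $\langle a,z\rangle$ is a linear combination of independent uniform signs. It vanishes with probability at most $1/2$, unless all its coefficients are zero. The latter requires $a$ to be supported on that class's two coordinates, which happens for at most one class index. Hence
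$$\Pr(\langle a,z\rangle=0)\le\frac1m+\frac12\Big(1-\frac1m\Big)=\pi_0 .$$

While the span for feature $k$ is a proper subspace, each new example therefore enlarges it with probability at least $\pi-\pi_0$. Since $n(\pi-\pi_0)\ge4m$, a Chernoff bound shows that the span is full except with probability $e^{-m/2}$. A union bound over $k$ finishes the proof. ∎

*Proof of parts 2 and 3.* Let $P$ be a permutation matrix that preserves the law of $z$ under both distributions, and put $z'=Pz$. Mention exactly the coordinates on which $z$ and $z'$ agree. Then
$$D_Iz=(D_IP^{-1})z',\qquad\psi\odot z=\psi\odot z'.$$
The mask can be viewed as a function of either $z$ or $z'$. We thus have two instances, with feature vectors $z$ and $z'$, that produce the same training pairs, prompts and test images. Whenever the labels of $z$ and $z'$ differ, a prediction is wrong in at least one instance.

For part 2, let $P$ shift the core coordinates cyclically by one place, and shift the spurious coordinates in the same way. Each coordinate is mentioned with probability $\frac12(1-\frac2m)$. The two labels always differ, so one instance has accuracy at most 50%.

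For part 3, let $P$ exchange coordinates $j$ and $j+m$ for all $j\le m$. This preserves both laws because $\alpha=1$. Each coordinate is mentioned with probability $\pi_0$, and the class feature is always mentioned. The two labels differ with probability $1/2$ under the true distribution, so one instance has accuracy at most 75%. ∎
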